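# A Short Proof of Existence and Conjugacy for the Hyper-Inverse-Wishart Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hyper-inverse-Wishart process is a prior for the covariance kernels of random functions that are Markov over a decomposable graph. Zhu, Strawn, and Dunson established its existence and uniqueness, and its conjugacy for scale kernels of finite rank. We give a short, self-contained proof of these results. One induction on the vertices constructs both the likelihood and the prior. Conditioning on two auxiliary observations shows that the random kernels are trace class. The uniqueness part of the induction then identifies the posterior. The proof needs neither the general theory of hyper Markov laws nor second moments of the inverse-Wishart distribution. It covers every real $\delta>0$ and scale kernels of any rank.

## 1. Introduction

Bayesian analysis of a graphical model is easiest when the prior decomposes along the graph in the same way as the data. Dawid and Lauritzen (1993) formalized this requirement through hyper Markov laws, with the hyper-inverse-Wishart law as the Gaussian example. Letac and Massam (2007) studied wider families. For a single covariance matrix, the parameterization of Dawid (1981) is consistent across dimensions and so defines an inverse-Wishart process. Shah, Wilson, and Ghahramani (2014) studied this process and the Student-$t$ process it induces.

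Zhu, Strawn, and Dunson (2016), hereafter ZSD, combined these two lines of work for multivariate functional data. We refer throughout to their arXiv version. Their Theorem 1 asserts existence and uniqueness of the hyper-inverse-Wishart process (HIWP) for every positive integer $\delta$. Its proof transfers the Dawid–Lauritzen theory to random processes and controls the clique kernels through second moments, in a lemma that assumes $\delta>4$. Yang et al. (2016) rely on the same lemma and keep this restriction. Theorem 2 of ZSD derives conjugacy from the strong hyper Markov property, assuming finite rank. We know of no other proof of either theorem.

In this paper, we prove both theorems from finite-dimensional inverse-Wishart identities, Kolmogorov's extension theorem, and the existence of conditional distributions. Three observations shorten the argument.

1. A covariance is an array with one entry for each vertex and each edge. A single lemma about such arrays therefore serves for the data, the parameter, and the two together.
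2. A prior with no mean acquires one after two observations. Hence the trace has a finite conditional expectation, whatever the value of $\delta$.
3. Drawing the parameter first and drawing the data first give two Markov laws with the same clique marginals. By uniqueness they coincide, which is conjugacy.

The first two observations suffice for Theorem 1.

Several ingredients are classical. Gluing consistent marginals goes back to Vorob'ev (1962). Our Lemma 1 is a common form of Theorems 2.6 and 3.9 of Dawid and Lauritzen (1993), proved by the kind of vertex induction used for directed graphs by Lauritzen et al. (1990). The joint Markov property of parameter and data appears in Section 5 of Dawid and Lauritzen (1993); what we add is its use in both directions. The auxiliary observations resemble the training samples that make an improper prior proper (Berger and Pericchi 1996).

## 2. Hyper Markov Laws for Multivariate Functional Data

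### 2.1 Review of Decomposable Graphs and Inverse-Wishart Distributions

Let $G=(V,E)$ be an undirected graph with $p$ vertices, and let $G_A$ be the subgraph induced by $A\subset V$. A set of pairwise adjacent vertices is *complete*, and a maximal complete set is a *clique*. A pair $(A,B)$ is a *decomposition* if $A\cup B=V$, the set $A\cap B$ is complete (possibly empty), and no edge joins $A\setminus B$ to $B\setminus A$. Every complete set then lies in $A$ or in $B$.

We assume that $G$ is decomposable. Its vertices can then be numbered $1,\dots,p$ so that, for each $v$, the sets
$$N_v=\{u<v:\{u,v\}\in E\},\qquad K_v=N_v\cup\{v\}$$
are complete (Appendix A). Induced subgraphs inherit such a numbering.

For $\delta>0$ and a positive definite $d\times d$ matrix $U$, the law $\mathrm{IW}(\delta,U)$ has density proportional to $|\Sigma|^{-(\delta+2d)/2}\exp\{-\operatorname{tr}(U\Sigma^{-1})/2\}$. For $d=1$ it is the law of $U/\chi^2_\delta$. Let $\Sigma\sim\mathrm{IW}(\delta,U)$ and, given $\Sigma$, let $x_1,\dots,x_n$ be independent $N(0,\Sigma)$. We use three standard identities (Dawid 1981; Shah et al. 2014).

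- **(W1)** Each principal submatrix $\Sigma_J$ has law $\mathrm{IW}(\delta,U_J)$.
- **(W2)** Given $x_1,\dots,x_n$, the law of $\Sigma$ is $\mathrm{IW}(\delta+n,\,U+\sum_r x_rx_r^T)$.
- **(W3)** Each $x_r$ is distributed as $z/\sqrt g$, with $z\sim N(0,U)$ and $g\sim\chi^2_\delta$ independent.

Appendix A extends the definition and the identities to singular $U$.

### 2.2 Markov Arrays over a Decomposable Graph

An *array* $Y=(Y_e)$ has one entry for each vertex $e=\{i\}$ and each edge $e=\{i,j\}$. Each entry takes values in a standard Borel space. Variables attached only to vertices form an array with constant edge entries. Write
$$Y_A=(Y_e:e\subset A),\qquad Y^v=(Y_e:\max e=v).$$
Thus $Y=(Y^1,\dots,Y^p)$ and $Y_{K_v}=(Y_{N_v},Y^v)$.

*Definition 1.* A random array $Y$, or its law, is *Markov* over $G$ if, for every decomposition $(A,B)$,
$$Y_A\perp\!\!\!\perp Y_B\mid Y_{A\cap B}.\tag{1}$$

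A family of laws $\mu_K$ for $Y_K$, indexed by the complete sets, is *consistent* if $\mu_J$ is a marginal of $\mu_K$ whenever $J\subset K$.

*Lemma 1.* (i) If $Y$ is Markov over $G$ and $(A,B)$ is a decomposition, then $Y_A$ is Markov over $G_A$.

(ii) For each consistent family $\{\mu_K\}$ there is exactly one Markov law with these marginals. It is
$$\prod_{v=1}^p\alpha_v(y_{N_v};dy^v),\tag{2}$$
where $\alpha_v$ is any version of the conditional distribution of $y^v$ given $y_{N_v}$ under $\mu_{K_v}$. If the $\mu_K$ depend measurably on a parameter, so does this law.

### 2.3 The Hyper-Inverse-Wishart Process

A *covariance kernel* on a countable set $I$ is a symmetric function $q:I\times I\to\mathbb R$ whose finite principal submatrices are positive semidefinite. It is *trace class* if $\operatorname{tr}q=\sum_a q(a,a)<\infty$. This agrees with the operator notion. Indeed, $q(a,b)^2\le q(a,a)q(b,b)$ makes $q$ Hilbert–Schmidt, so $q$ is a bounded positive operator on $\ell^2(I)$ with finite trace. We write $N(m,q)$ for the Gaussian law on $\mathbb R^I$.

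*Lemma 2.* Let $\delta>0$ and let $U$ be a covariance kernel on $I$.

(i) There is exactly one law $\mathrm{IWP}(\delta,U)$ on covariance kernels whose restriction to each finite $J\subset I$ is $\mathrm{IW}(\delta,U_J)$. It depends measurably on $U$.

(ii) Let $Q\sim\mathrm{IWP}(\delta,U)$ and, given $Q$, let $x_1,\dots,x_n$ be independent $N(0,Q)$. Given $x_1,\dots,x_n$, the law of $Q$ is $\mathrm{IWP}(\delta+n,\,U+\sum_r x_r\otimes x_r)$.

(iii) If $U$ is trace class, then so is $Q$, almost surely.

As in ZSD, the function at vertex $j$ is represented by its sequence of basis coefficients $c_j\in\ell^2$. The vector $\mathbf c=(c_1,\dots,c_p)$ has a fixed mean $\mathbf c_0$. Its covariance parameter is the array $q$ of blocks $q_{ij}(k,l)=\operatorname{cov}(c_{ik},c_{jl})$, where $i=j$ or $\{i,j\}\in E$, and $q_{ji}$ is the transpose of $q_{ij}$. This is the collection that ZSD denote by $\mathcal Q_{\mathcal C}$. Let $\Theta$ be the set of such arrays for which $q_C$ is a trace class covariance kernel on $C\times\mathbb N$ for every clique $C$.

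For $q\in\Theta$, the laws $N(\mathbf c_{0,K},q_K)$ are consistent and are concentrated on square summable sequences. Lemma 1 gives a unique Markov law with these marginals. This is the sampling distribution
$$P_q=\mathrm{dMGP}_G(\mathbf c_0,q).$$

*Definition 2.* The law of a random element $Q$ of $\Theta$ is *hyper Markov* over $G$ if, for every decomposition $(A,B)$, the marginals of $P_Q$ satisfy
$$(P_Q)_A\perp\!\!\!\perp(P_Q)_B\mid(P_Q)_{A\cap B}.$$

*Theorem 1.* Let $\delta>0$ and $U\in\Theta$. The laws $\mathrm{IWP}(\delta,U_C)$, indexed by the cliques, are pairwise consistent and are concentrated on trace class kernels. Exactly one hyper Markov law on $\Theta$ has them as its clique marginals. It is denoted by $\mathrm{HIWP}_G(\delta,U)$.

Any symmetric, positive semidefinite, trace class collection $\{u_{ij}:i,j\in V\}$ restricts to an element of $\Theta$. Theorem 1 therefore contains Theorem 1 of ZSD, including the values $\delta=1,\dots,4$ and singular scale kernels. Its proof, together with those of the two lemmas, is in Appendices B–D.

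## 3. Posterior Inference

To pass from prior to posterior, we regard the parameter and the data as one array whose entries are pairs.

*Lemma 3.* Let $Y$ be a Markov array. Suppose that, given $Y=y$, the array $Z$ is Markov, and that its marginal on each complete set $K$ depends measurably on $y_K$ alone. Then $(Y,Z)$ is Markov.

Either the parameter or the data can play the part of $Y$. Using the lemma once in each way gives conjugacy.

*Theorem 2.* Let $\delta>0$, $U\in\Theta$, and $Q\sim\mathrm{HIWP}_G(\delta,U)$. Given $Q$, let $\mathbf c_1,\dots,\mathbf c_n$ be independent with law $P_Q$. Then the posterior of $Q$ is $\mathrm{HIWP}_G(\delta+n,\widetilde U)$, where
$$\widetilde u_{ij}=u_{ij}+\sum_{r=1}^n(c_{r,i}-c_{0,i})\otimes(c_{r,j}-c_{0,j}).$$
The marginal law of the sample is Markov over $G$, and it remains so conditionally on $\widetilde U$.

This is Theorem 2 of ZSD without the finite rank assumption. Its proof does not use the strong hyper Markov property. That property, which is their Proposition 2, follows as a consequence.

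*Proposition 1.* Let $Q\sim\mathrm{HIWP}_G(\delta,U)$, and let $(A,B)$ be a decomposition for which $U_{A\cap B}$ has finite rank. Then the conditional distribution of $\mathbf c_B$ given $\mathbf c_A$ under $P_Q$ is independent of $Q_A$. In particular, the prior is strong hyper Markov when every $u_{ij}$ has finite rank.

## 4. Discussion

The present proof shares its two measure-theoretic tools with that of ZSD. The savings occur in the following steps, where DL stands for Dawid and Lauritzen (1993).

| Step | ZSD | This paper |
|---|---|---|
| Sampling distribution | Their Lemma 1 and DL Theorem 2.6 | Lemma 1 |
| Hyper Markov law | Transfer of DL Section 3, then DL Theorem 3.9 | Lemma 1 again |
| Trace class operators | Diagonalization, second moments, operator bounds; $\delta>4$ | One conditional mean, equation (3); $\delta>0$ |
| Conjugacy | Strong hyper Markov property, DL Corollary 5.5 and Proposition 5.6; finite rank | Lemma 1 again, with Fubini's theorem; any rank |

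Finite rank remains only in Proposition 1. There it ensures that the Gaussian laws on the separator share their null sets, so that conditional distributions for different values of $Q$ can be compared. We make no claim about the strong hyper Markov property for separators of infinite rank.

## Appendix: Proofs

### A. Definitions and Standard Tools

Product spaces carry their product $\sigma$-algebras. Spaces of laws carry the $\sigma$-algebra generated by the maps $\mu\mapsto\mu(D)$. Both $\ell^2$ and $\Theta$ are Borel subsets of countable products of real lines, so they are standard Borel.

(I) *Kolmogorov extension.* Consistent laws on the finite subproducts of a countable product of real lines are the marginals of exactly one law on the whole product.

(II) *Conditional distributions.* Let $\mu_t$ be a law of a pair $(a,b)$ in a product of standard Borel spaces, depending measurably on $t$. Then the conditional distribution of $b$ given $a$ has a version that is jointly measurable in $(t,a)$ (Kallenberg 2017, Theorem 1.25).

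(III) *Vertex numbering.* The cliques of a decomposable graph have a perfect ordering $C_1,\dots,C_m$ (Lauritzen 1996). This means that, with $H_i=C_1\cup\dots\cup C_i$, each $C_j\cap H_{j-1}$ with $j\ge2$ lies in an earlier clique. Number the vertices in order of first appearance. Let $v$ first appear in $C_i$, let $u\in N_v$, and let $C_j$ be the first clique containing both. Then $j\ge i$. If $j>i$, both vertices lie in $C_j\cap H_{j-1}$ and hence in an earlier clique, a contradiction. So $K_v\subset C_i$ is complete.

(IV) *Singular scale matrices.* For positive semidefinite $U=LL^T$, define $\mathrm{IW}(\delta,U)$ as the law of $LWL^T$, where $W\sim\mathrm{IW}(\delta,\mathrm{Id})$. For invertible $L$ this is the usual law, and for $U=0$ it is a point mass.

The choice of $L$ does not matter. Fix $R$ of full column rank with $RR^T=U$. Then $L=RO$ with $OO^T=\mathrm{Id}$, and $OWO^T\sim\mathrm{IW}(\delta,\mathrm{Id})$ by orthogonal invariance of the density and (W1).

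Now (W1) extends by deleting rows of $L$. For (W2) and (W3), take $\Sigma=LWL^T$ and $x_r=Ly_r$, where the $y_r$ are independent $N(0,W)$ given $W$. Identity (W3) is immediate. Given the $y_r$, the law of $\Sigma$ is $\mathrm{IW}(\delta+n,\,U+\sum_rx_rx_r^T)$. This depends only on the $x_r$, which gives (W2).

### B. Proof of Lemma 1

(i) Let $(A_1,A_2)$ decompose $G_A$. The complete set $A\cap B$ lies in one part, say $A_2$. Then $A_1\setminus A_2$ lies in $A\setminus B$, so it has no neighbor in $B\setminus A$. Hence $(A_1,A_2\cup B)$ decomposes $G$, with intersection $A_1\cap A_2$. Applying (1) gives $Y_{A_1}\perp\!\!\!\perp Y_{A_2}\mid Y_{A_1\cap A_2}$.

(ii) We use induction on $p$, the case $p=0$ being trivial. A prime on a set denotes removal of the vertex $p$. Note that $(V',K_p)$ is a decomposition with intersection $N_p$.

*Uniqueness.* Let $Y$ be Markov with the given marginals. By (i) and induction, the law of $Y_{V'}$ is determined. By (1) for $(V',K_p)$, the law of $Y^p$ given $Y_{V'}$ is $\alpha_p(Y_{N_p};\cdot)$. This gives (2).

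*Existence.* Take $Y_{V'}$ from the induction hypothesis and draw $Y^p$ from $\alpha_p(Y_{N_p};\cdot)$. Since $Y_{N_p}\sim\mu_{N_p}$, we have $Y_{K_p}\sim\mu_{K_p}$. Every complete set lies in $V'$ or $K_p$, so all the marginals are correct.

Let $(A,B)$ be a decomposition and put $S=A\cap B$. By symmetry assume $K_p\subset B$, so that $Y_B=(Y_{B'},Y^p)$. For bounded measurable $f$,
$$E\{f(Y_{A'})\mid Y_B\}=E\{f(Y_{A'})\mid Y_{B'}\}=E\{f(Y_{A'})\mid Y_{S'}\}.$$
The first equality holds because $Y^p$ was drawn using only $Y_{N_p}$, which is part of $Y_{B'}$. The second is the induction hypothesis for $(A',B')$. The right side is a function of $Y_S$, so $Y_{A'}\perp\!\!\!\perp Y_B\mid Y_S$. Each remaining entry of $Y_A$ has its index contained in $A\cap K_p\subset S$, so it is already part of $Y_S$. This proves (1).

Measurability in a parameter follows from (2) and (II). $\square$

### C. Proof of Lemma 2

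(i) By (W1), the laws $\mathrm{IW}(\delta,U_J)$ are consistent, so (I) applies. Almost surely, all of the countably many finite principal submatrices are symmetric and positive semidefinite. The finite marginals are the laws of $U_J^{1/2}WU_J^{1/2}$, which gives measurability in $U$. In the same way, $N(0,q)$ is measurable in $q$.

(ii) Let $m$ be the law of $X=(x_1,\dots,x_n)$. By (W2), the law of $(X,Q)$ and the law
$$m(dx)\;\mathrm{IWP}\Big(\delta+n,\,U+\sum_rx_r\otimes x_r\Big)(dq)$$
have the same restriction to every finite $J\subset I$. Hence they are equal.

(iii) Take $n=2$. By (W3), each $x_r$ has the law of $z/\sqrt g$ with $z\sim N(0,U)$. Since $E\|z\|^2=\operatorname{tr}U<\infty$, we have $\|x_r\|<\infty$ almost surely. By (ii), given $x_1$ and $x_2$, the entry $Q(a,a)$ is distributed as
$$\{U(a,a)+x_1(a)^2+x_2(a)^2\}/\chi^2_{\delta+2}.$$
As $E(1/\chi^2_{\delta+2})=1/\delta$, summing these nonnegative entries gives
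$$E(\operatorname{tr}Q\mid x_1,x_2)=\frac{\operatorname{tr}U+\|x_1\|^2+\|x_2\|^2}{\delta}<\infty\quad\text{almost surely}.\tag{3}$$
Therefore $\operatorname{tr}Q<\infty$ almost surely. $\square$

### D. Proof of Theorem 1

For complete sets $J\subset K$, the restriction of $\mathrm{IWP}(\delta,U_K)$ to $J$ is $\mathrm{IWP}(\delta,U_J)$, because their finite marginals agree. The family is thus consistent, and it is determined by its members on the cliques. By Lemma 1, exactly one Markov law for the array $Q$ has these marginals. By Lemma 2(iii), it is concentrated on $\Theta$.

It remains to check that Definitions 1 and 2 agree for laws on $\Theta$. Let $(A,B)$ be a decomposition, and let $D$ be $A$, $B$, or $A\cap B$. By Lemma 1, $(P_q)_D$ is the unique Markov law over $G_D$ with marginals $N(\mathbf c_{0,K},q_K)$ on the complete sets $K\subset D$. It is therefore a measurable function of $q_D$. Conversely, the entries of $q_D$ are covariances under $(P_q)_D$. So $(P_Q)_D$ and $Q_D$ generate the same $\sigma$-algebra, and the two definitions impose the same conditional independences. $\square$

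### E. Proof of Lemma 3

Apply (2) to $Y$, and then to $Z$ given $Y=y$. By (II), the joint law is
$$\prod_{v=1}^p\alpha_v(y_{N_v};dy^v)\ \prod_{v=1}^p\beta_v(y_{K_v},z_{N_v};dz^v)$$
with jointly measurable $\beta_v$. No $\alpha_w$ involves $z$, and $\beta_v$ does not involve $y^w$ for $w>v$. By Fubini's theorem, the law equals
$$\prod_{v=1}^p\Big\{\alpha_v(y_{N_v};dy^v)\,\beta_v(y_{N_v},y^v,z_{N_v};dz^v)\Big\}.$$
The $v$th factor draws $(y^v,z^v)$ using only $(y_{N_v},z_{N_v})$, so it is a conditional distribution of the former given the latter. The joint law thus has the form (2) for its own marginals, and it is Markov by Lemma 1. $\square$

### F. Proof of Theorem 2

Let $X=(\mathbf c_r-\mathbf c_0)_{r\le n}$, regarded as an array with $n$ sequences at each vertex. Independent copies of a Markov array are jointly Markov. So, given $Q$, the array $X$ is Markov with marginals $N(0,Q_K)^{\otimes n}$. By Lemma 3, $(Q,X)$ is Markov.

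Now build a second pair in the opposite order. Using Lemma 1, draw a Markov array $X^*$ such that $X^*_K$ has the law of $X_K$ for each complete $K$. Given $X^*$, draw $Q^*$ from $\mathrm{HIWP}_G(\delta+n,\widetilde U^*)$, where $\widetilde U^*\in\Theta$ is the updated scale computed from $X^*$. The conditional law of $Q^*_K$ is $\mathrm{IWP}(\delta+n,\widetilde U^*_K)$, which depends only on $X_K^*$. By Lemma 3, $(Q^*,X^*)$ is Markov.

By Lemma 2(ii), $(Q_K,X_K)$ and $(Q^*_K,X^*_K)$ have the same law for every complete $K$. By uniqueness in Lemma 1, $(Q,X)$ and $(Q^*,X^*)$ have the same law. This identifies the posterior and shows that $X$ is Markov.

Finally, for a decomposition $(A,B)$, the array $\widetilde U$ consists of $\widetilde U_A$, a function of $X_A$, and $\widetilde U_B$, a function of $X_B$. The relation $X_A\perp\!\!\!\perp X_B\mid X_{A\cap B}$ is preserved by further conditioning on a function of either side. It therefore also holds given $\widetilde U$. $\square$

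### G. Proof of Proposition 1

We may take $\mathbf c_0=0$. Put $S=A\cap B$ and write $U_S=LL^T$, where $L$ has finitely many, linearly independent columns. By (IV), $Q_S$ is distributed as $LWL^T$ with $W$ positive definite. So, almost surely, $N(0,Q_S)$ has the same null sets as $\gamma=N(0,U_S)$.

Since $P_Q$ is Markov, the conditional distribution in question is a jointly measurable kernel $\kappa_Q(s;\cdot)$ in $s=\mathbf c_S$, defined up to $\gamma$-null sets. We identify it with the law
$$T=\int\kappa_Q(s;\cdot)\,\gamma(ds),$$
from which it is recovered by conditioning on $\mathbf c_S$.

Take a sample $X=(x_1,\dots,x_n)$ as in Appendix F. By Theorem 2 and Lemma 1, the law of $Q_A$ given $X$ depends only on $X_A$. Together with $X_A\perp\!\!\!\perp X_B\mid X_S$, this gives $Q_A\perp\!\!\!\perp X_B\mid X_S$. Hence, for bounded measurable $g_1,\dots,g_n$, there is a bounded measurable $\Psi$ with
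$$E\Big\{\prod_r g_r(x_{r,B})\,\Big|\,Q_A,X_S\Big\}=\Psi(X_S)\quad\text{almost surely}.$$
Because $Q\perp\!\!\!\perp X_S\mid Q_A$, the left side equals $\Phi(Q_A,X_S)$, where
$$\Phi(q,s_1,\dots,s_n)=E\Big\{\prod_r\int g_r(b)\,\kappa_Q(s_r;db)\,\Big|\,Q_A=q\Big\}.$$

Given $Q_A$, the law of $X_S$ has the same null sets as $\gamma^{\otimes n}$. We may therefore integrate the identity $\Phi=\Psi$ against $\gamma^{\otimes n}$. This shows that $E\{\prod_r\int g_r\,dT\mid Q_A\}$ is almost surely constant. The variables $\int g\,dT$ are bounded, so their mixed moments determine their joint laws. Since $n$ and the $g_r$ are arbitrary, $T$ is independent of $Q_A$. $\square$
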